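\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\bar\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of the Dimension-Free Complexity\\ of Dual Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Barros, Guigues, Liang, and Monteiro, which bounds the number of iterations of their dual dynamic programming framework, FDDP, independently of the state dimensions. The assumptions and constants are unchanged. The proof measures how far the trial points travel during a block of iterations. This distance controls the optimality gap, and one application of the Cauchy--Schwarz inequality bounds the distance for the first $t$ stages in terms of the distance for the first $t-1$. It follows that each block of a suitable length halves a bound on the gap. Adding up the block lengths gives the theorem, and also shows that its logarithmic factor can be removed from the leading term.
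\end{abstract}

\section{Introduction}

This paper concerns the multistage problem
\begin{equation}\label{pb}
\min_{x\in X}\ G(x):=\sum_{t=1}^T F_t(x_t,x_{t-1}),\qquad X:=X_1\times\cdots\times X_T,
\end{equation}
with $T\ge2$ stages and a given initial state $x_0$. The sets $X_t\subset\R^{n_t}$ are convex and compact. Each $F_t$ is jointly convex, $\mu_t$-strongly convex in $x_t$, and $M_{t-1}$-Lipschitz in $x_{t-1}$.

Dual dynamic programming (DDP) solves \eqref{pb} by building cutting-plane models of the cost-to-go functions. It descends from nested decomposition \cite{birge} and its sampled version, SDDP \cite{pp}. The iteration bounds of Lan \cite{lan} and of Zhang and Sun \cite{zs} for such methods are exponential in the state dimension, as are those of Lecl\`ere \cite{lec} for random sampling. Barros, Guigues, Liang, and Monteiro \cite{bglm} used strong convexity to remove the dimension. They introduced a framework, FDDP, that contains multi-cut and two-cut DDP. Their Theorem~2.3 states that it certifies accuracy $\eps$ within
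\begin{equation}\label{bound1}
\left(1+\left[\max\left(2,\frac{\overline Q}{\eps}\right)\right]^{\nu}\right)\log\left(\frac{2\overline r}{\eps}\right)+1
\end{equation}
iterations, where $\overline r$ is an explicit bound on the initial gap and
\begin{equation}\label{const}
\nu:=2^{T-1}-1,\qquad \overline Q:=40\sum_{t=1}^{T-1}\frac{M_t^2}{\mu_t}.
\end{equation}

The proof in \cite{bglm}, the only one we know of, runs through eight lemmas. It attaches an auxiliary sequence of incumbent solutions to every stage. Following the bundle analysis of \cite{lm24}, it mixes the old model and the new cut with a parameter $\tau$ to get coupled recursions for the gaps of these incumbents. It then combines the recursions into a potential with weights $\theta_t$, and tunes $\tau$ and $\theta$ so that the potential contracts up to an additive error. Barros and Guigues \cite{bg} use the same weighted recursion for a stochastic variant of the method.

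We make two contributions.

\medskip
\noindent\textbf{A short proof.} We derive \eqref{bound1} from two lemmas, with no auxiliary incumbents, mixing parameter, or weighted potential. Let $a_t$ be the normalized distance traveled by the trial points of stages $1,\ldots,t$ during $N$ iterations. The core of the proof is the scalar inequality
\[
a_t^2\le\frac K5\left(\frac{2t}N+a_{t-1}\right),\qquad a_0=0,
\]
where $K=\max(2,\overline Q/\gamma)$ and $\gamma$ is the gap to be reached. Each stage costs one square root, which explains the exponent $\nu$.

\medskip
\noindent\textbf{A sharper bound.} The same count gives $(\overline Q/\eps)^\nu+2^{\nu-1}\log_2(2\overline r/\eps)+1$ iterations, so the logarithm becomes additive. This gain carries over to the result of \cite{bglm} on linearly constrained problems.

\medskip
Several ingredients are borrowed. The two one-step estimates that we use appear in \cite{bglm}, as Lemma~3.5 and the case $\tau=1$ of Lemma~3.3; both are reproved below in a few lines. For $T=2$ they are the familiar null-step estimates for bundle methods \cite{kiw,dr,lm21}, and squared steps are summed over blocks in that setting in \cite{lm21}. Writing the gap as a sum of stagewise residuals is also the starting point of \cite{lec}. Comparing model values with the Lipschitz cost-to-go functions is done in \cite{bg}. Counting phases in which a gap shrinks by a fixed factor is standard; see \cite{lnn}. What we add is the recursion across stages for the distance traveled (Lemma~\ref{lem:halve}), which replaces the potential argument.

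Section~\ref{sec:fddp} recalls FDDP and states the complexity results. Section~\ref{sec:analysis} proves the main one.

\subsection{Notation and standard facts}

Norms are Euclidean, $\log$ is the natural logarithm, and $\partial$ is the convex subdifferential. An $\eps$-solution of \eqref{pb} is a point $y\in X$ with $G(y)\le\min_XG+\eps$.

We use three textbook facts. Partial minimization preserves convexity. A finite convex function on $\R^n$ has subgradients everywhere, and it is $M$-Lipschitz on any set where they have norm at most $M$. Finally, if $x$ minimizes a $\mu$-strongly convex function $\Psi$ over a convex set, then every $u$ in that set satisfies
\begin{equation}\label{growth}
\Psi(x)+\frac\mu2\|u-x\|^2\le\Psi(u).
\end{equation}

\section{The FDDP framework for strongly convex problems}\label{sec:fddp}

Subsection~\ref{sec:form} lists the assumptions, Subsection~\ref{sec:alg} states the method and the main theorem, and Subsection~\ref{sec:con} treats coupling constraints. The setting and the method are those of \cite{bglm}.

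\subsection{Problem formulation}\label{sec:form}

The assumptions, for $t=1,\ldots,T$, are:
\begin{itemize}
\item[A0.] $X_t$ is a nonempty compact convex set, and $X_0=\{x_0\}$;
\item[A1.] $F_t$ is a finite convex function on $\R^{n_t}\times\R^{n_{t-1}}$;
\item[A2.] $F_t(\cdot,z)$ is $\mu_t$-strongly convex for all $z\in X_{t-1}$, where $\mu_t>0$;
\item[A3.] for $u\in X_t$, all subgradients of $F_t(u,\cdot)$ at points of $X_{t-1}$ have norm at most $M_{t-1}$.
\end{itemize}
For $0\le t\le T-1$ and a lower semicontinuous convex function $\Gamma:X_{t+1}\to\R$, let
\[
\V_t(z;\Gamma):=\min_{u\in X_{t+1}}\left\{F_{t+1}(u,z)+\Gamma(u)\right\},\qquad z\in\R^{n_t}.
\]

\begin{proposition}\label{prop:lip}
The function $\V=\V_t(\cdot;\Gamma)$ is finite and convex, and its subgradients at points of $X_t$ have norm at most $M_t$. In particular, it is $M_t$-Lipschitz on $X_t$.
\end{proposition}

\begin{proof}
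The minimum is attained by compactness, and $\V$ is convex by A1. Let $x\in X_t$ and $s\in\partial\V(x)$, and let $u$ attain $\V(x)$. Then
\[
\langle s,z-x\rangle\le\V(z)-\V(x)\le F_{t+1}(u,z)-F_{t+1}(u,x)\qquad\forall\,z\in\R^{n_t}.
\]
Thus $s$ is a subgradient of $F_{t+1}(u,\cdot)$ at $x$, and A3 applies.
\end{proof}

The cost-to-go functions are $\Q_T:=0$ and $\Q_t:=\V_t(\cdot;\Q_{t+1})$. Thus $\Q_t(z)$ is the least total cost of stages $t+1,\ldots,T$ from the state $z$, and $\Q_0(x_0)=\min_XG$. Applying Proposition~\ref{prop:lip} for $t=T-1,\ldots,0$ shows that $\Q_t$ is convex and $M_t$-Lipschitz on $X_t$.

\subsection{Statement and complexity of FDDP}\label{sec:alg}

FDDP keeps a model $\Gamma_t^k$ of each $\Q_t$ and trial points $x_t^k$, with $\Gamma_T^k=0$ and $x_0^k=x_0$ for all $k$. Before adding a cut, it may replace a model by a shadow of it.

\begin{definition}[\cite{bglm}]\label{def:shadow}
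A shadow of $\Gamma_t^k$ is a lower semicontinuous convex function $\overline\Gamma_t^k:X_t\to\R$ such that $\overline\Gamma_t^k\le\Q_t$, $\overline\Gamma_t^k(x_t^k)=\Gamma_t^k(x_t^k)$, and $x_t^k$ minimizes $F_t(\cdot,x_{t-1}^k)+\overline\Gamma_t^k$ over $X_t$.
\end{definition}

For $k\ge0$, the cut at $x_t^k$ is
\begin{equation}\label{cut}
\ell_t^{k+1}:=\V_t(x_t^k;\Gamma_{t+1}^{k+1})+\langle s_t^k,\cdot-x_t^k\rangle,
\end{equation}
where $s_t^k$ is any subgradient of $\V_t(\cdot;\Gamma_{t+1}^{k+1})$ at $x_t^k$.

\medskip
\noindent\rule[0.5ex]{\textwidth}{1pt}

\noindent\textbf{FDDP.} The inputs are $\eps>0$ and $x^0\in X$.

\smallskip
\noindent\textbf{Step 1 (initialization).} For $t=T-1,\ldots,1$, let $\Gamma_t^1=\ell_t^1$. Let $y^0=x^0$ and $k=1$.

\smallskip
\noindent\textbf{Step 2 (forward pass).} For $t=1,\ldots,T$, let
\begin{equation}\label{forward}
x_t^k=\argmin_{u\in X_t}\left\{F_t(u,x_{t-1}^k)+\Gamma_t^k(u)\right\},\qquad
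m_{t-1}^k=F_t(x_t^k,x_{t-1}^k)+\Gamma_t^k(x_t^k).
\end{equation}
Let $y^k=x^k$ if $G(x^k)<G(y^{k-1})$, and $y^k=y^{k-1}$ otherwise.

\smallskip
\noindent\textbf{Step 3 (stopping test).} If $p_0^k:=G(y^k)-m_0^k\le\eps$, return $y^k$.

\smallskip
\noindent\textbf{Step 4 (backward pass).} For $t=T-1,\ldots,1$, choose a shadow $\overline\Gamma_t^k$ and let
\begin{equation}\label{update}
\Gamma_t^{k+1}=\max\left\{\ell_t^{k+1},\overline\Gamma_t^k\right\}.
\end{equation}
Increase $k$ by one and repeat from Step 2.

\noindent\rule[0.5ex]{\textwidth}{1pt}
\medskip

The models satisfy $\Gamma_t^k\le\Q_t$ on $X_t$, by backward induction on $t$. Indeed, $\Gamma_{t+1}^k\le\Q_{t+1}$ implies $\ell_t^k\le\V_t(\cdot;\Gamma_{t+1}^k)\le\Q_t$, and shadows lie below $\Q_t$ by definition. Consequently,
\begin{equation}\label{sandwich}
m_t^k=\V_t(x_t^k;\Gamma_{t+1}^k)\le\Q_t(x_t^k)\le\sum_{i=t+1}^TF_i(x_i^k,x_{i-1}^k),\qquad 0\le t\le T-1.
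\end{equation}
The case $t=0$ shows that the point returned in Step 3 is an $\eps$-solution.

The choice $\overline\Gamma_t^k=\Gamma_t^k$ is always allowed and gives multi-cut DDP. An affine choice gives the two-cut method of \cite[Subsection~2.4]{bglm}. The main theorem covers every choice.

\begin{theorem}\label{thm:main}
Assume A0--A3. Let $U_t\ge0$ satisfy $F_t\le U_t$ on $X_t\times X_{t-1}$, let $L_t<0$ satisfy $\Gamma_t^1\ge L_t$ on $X_t$, and put
\[
\overline r:=2\sum_{t=2}^TU_t-\sum_{t=1}^{T-1}L_t.
\]
If $\eps\ge\overline r$, then FDDP stops at its first iteration. If $\eps\le2\overline r$, then it stops with an $\eps$-solution of \eqref{pb}, and, with $\nu$ and $\overline Q$ as in \eqref{const}:
\begin{itemize}
\item[a)] the number of iterations is at most \eqref{bound1};
\item[b)] the number of iterations is at most
\begin{equation}\label{bound2}
\left(\frac{\overline Q}{\eps}\right)^{\nu}+2^{\nu-1}\log_2\left(\frac{2\overline r}{\eps}\right)+1.
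\end{equation}
\end{itemize}
\end{theorem}

Statement a) is Theorem~2.3 of \cite{bglm}. The condition $\eps\le2\overline r$ is implicit there, since \eqref{bound1} is less than one without it.

\subsection{Complexity of FDDP for problems with coupling constraints}\label{sec:con}

Let $E_t:\R^{n_t}\to\R$ be convex, let A0 hold, and consider the feasible problem
\begin{equation}\label{pbc}
E^\star:=\min_{x\in X}\left\{E(x):=\sum_{t=1}^TE_t(x_t)\ :\ R_t(x):=A_tx_t+B_tx_{t-1}-b_t=0,\ \ t=1,\ldots,T\right\}.
\end{equation}
Write $R=(R_1,\ldots,R_T)$, and let $p^\star$ be a Lagrange multiplier, so that $E+\langle p^\star,R\rangle\ge E^\star$ on $X$. Let $D_t>0$ bound the diameter of $X_t$. Following \cite{bglm}, we run FDDP on the stage costs
\begin{equation}\label{pen}
F_t(x_t,x_{t-1})=E_t(x_t)+\frac\rho2\|R_t(x)\|^2+\frac{\eps}{2TD_t^2}\|x_t-x_t^0\|^2.
\end{equation}
Put $D=\max_tD_t$, $c=\max_t(\|A_t\|+\|B_t\|)$, $W=\max_t\max_{X_t}|E_t|$, and $C=W+\rho c^2D^2+\eps$.

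\begin{theorem}\label{thm:con}
Let $\rho\ge(4\|p^\star\|+8)/\eps$. With the costs \eqref{pen} and the tolerance $\eps/2$, FDDP returns $y\in X$ such that $E(y)-E^\star\le\eps$ and $\|R(y)\|\le\eps$. The number of iterations is at most
\begin{equation}\label{bound3}
\left(\frac{80c^4\rho^2T^2D^4}{\eps^2}\right)^{\nu}+2^{\nu-1}\log_2\left(\frac{4T^2C}{\eps}\right)+1.
\end{equation}
\end{theorem}

\begin{proof}
Let $x^\star$ solve \eqref{pbc}. On $X$ we have $\|R_t(x)\|=\|R_t(x)-R_t(x^\star)\|\le cD$. Hence A0--A3 hold with $\mu_t=\eps/(TD^2)$ and $M_t=\rho c^2D$, which gives $\overline Q\le40c^4\rho^2T^2D^4/\eps$. Also $-W\le F_t\le C$ on $X_t\times X_{t-1}$, so \eqref{cut} and Proposition~\ref{prop:lip} give
\[
\min_{X_t}\Gamma_t^1\ge\min_{X_{t+1}}\Gamma_{t+1}^1-W-M_tD\ge\min_{X_{t+1}}\Gamma_{t+1}^1-C.
\]
We may therefore take $U_t=C$ and $L_t=-(T-t)C$, for which $\eps\le\overline r\le T^2C$. Theorem~\ref{thm:main}(b) now yields \eqref{bound3}.

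Let $\delta=\|R(y)\|$. The output satisfies
\[
E(y)+\frac\rho2\delta^2\le G(y)\le G(x^\star)+\frac\eps2\le E^\star+\eps,
\]
so $E(y)-E^\star\le\eps$. Since $E(y)\ge E^\star-\|p^\star\|\delta$, we also get $\delta\,(\rho\delta/2-\|p^\star\|)\le\eps$. If $\delta>\eps$, the second factor would exceed $4$, a contradiction.
\end{proof}

For $\rho$ of order $1/\eps$, as in \cite{bglm}, the bound \eqref{bound3} is $\mathcal O\big((T^2D^4/\eps^4)^\nu+\log(1/\eps)\big)$, with the constants displayed in \eqref{bound3}. This recovers Theorem~2.4 of \cite{bglm}, where the two terms are multiplied.

\section{Complexity analysis of FDDP}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. We ignore the stopping test, so that the iterates are defined for all $k$, and look for an index at which the test is met. For $k\ge1$ and $0\le t\le T-1$, define the step lengths and the gaps
\[
\Delta_t^k:=\|x_t^{k+1}-x_t^k\|,\qquad
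e_t^k:=\sum_{i=t+1}^TF_i(x_i^k,x_{i-1}^k)-m_t^k,\qquad
g^k:=\max_{0\le t\le T-1}e_t^k.
\]
Note that $\Delta_0^k=0$, and that $e_{T-1}^k=0$ because $\Gamma_T^k=0$. Since $G(y^k)\le G(x^k)$, we have $p_0^k\le e_0^k\le g^k$. It is therefore enough to reach $g^k\le\eps$.

The first lemma bounds the gap by the steps, and the squared steps by the gap.

\begin{lemma}\label{lem:steps}
For all integers $k,j,N\ge1$ and $1\le t\le T-1$,
\begin{align}
g^{k+1}&\le2\sum_{i=1}^{T-1}M_i\Delta_i^k,\label{gap}\\
\sum_{k=j}^{j+N-1}\frac{\mu_t}2(\Delta_t^k)^2&\le g^j+2\sum_{k=j}^{j+N-1}M_{t-1}\Delta_{t-1}^k.\label{energy}
\end{align}
\end{lemma}

\begin{proof}
Let $\V=\V_t(\cdot;\Gamma_{t+1}^{k+1})$. By \eqref{forward}, the inequality $\Gamma_t^{k+1}\ge\ell_t^{k+1}$, and Proposition~\ref{prop:lip},
\begin{align*}
e_{t-1}^{k+1}-e_t^{k+1}&=m_t^{k+1}-\Gamma_t^{k+1}(x_t^{k+1})\\
&\le\V(x_t^{k+1})-\V(x_t^k)-\langle s_t^k,x_t^{k+1}-x_t^k\rangle\le2M_t\Delta_t^k.
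\end{align*}
Summing backward in $t$ from $e_{T-1}^{k+1}=0$ gives \eqref{gap}.

By Definition~\ref{def:shadow}, the function $F_t(\cdot,x_{t-1}^k)+\overline\Gamma_t^k$ attains its minimum $m_{t-1}^k$ over $X_t$ at $x_t^k$. Using \eqref{growth}, and then A3 and $\overline\Gamma_t^k\le\Gamma_t^{k+1}$, we obtain
\[
m_{t-1}^k+\frac{\mu_t}2(\Delta_t^k)^2\le F_t(x_t^{k+1},x_{t-1}^k)+\overline\Gamma_t^k(x_t^{k+1})\le m_{t-1}^{k+1}+M_{t-1}\Delta_{t-1}^k.
\]
Sum this over $k=j,\ldots,j+N-1$. The model values telescope, and \eqref{energy} follows because
\[
m_{t-1}^{j+N}-m_{t-1}^j\stackrel{\eqref{sandwich}}{\le}\Q_{t-1}(x_{t-1}^{j+N})-\Q_{t-1}(x_{t-1}^j)+g^j\le\sum_{k=j}^{j+N-1}M_{t-1}\Delta_{t-1}^k+g^j.\qedhere
\]
\end{proof}

The second lemma bounds the time needed to halve the gap.

\begin{lemma}\label{lem:halve}
Let $\gamma>0$, $K=\max(2,\overline Q/\gamma)$, and $N=\lceil K^\nu/2\rceil$. If $g^j\le2\gamma$, then $g^k\le\gamma$ for some $k\in\{j+1,\ldots,j+N\}$.
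\end{lemma}

\begin{proof}
All sums over $k$ run from $j$ to $j+N-1$. Measure the distance traveled by the first $t$ stages by
\[
a_t:=\frac2{N\gamma}\sum_{i=1}^t\sum_kM_i\Delta_i^k,\qquad 0\le t\le T-1.
\]
By \eqref{gap}, the average of $g^{j+1},\ldots,g^{j+N}$ is at most $\gamma a_{T-1}$, so it suffices to show that $a_{T-1}\le1$. For $t\ge1$, the Cauchy--Schwarz inequality gives
\[
\left(\frac{N\gamma a_t}2\right)^2\le\left(N\sum_{i=1}^t\frac{2M_i^2}{\mu_i}\right)\left(\sum_{i=1}^t\sum_k\frac{\mu_i}2(\Delta_i^k)^2\right)
\stackrel{\eqref{const},\eqref{energy}}{\le}\frac{NK\gamma}{20}\left(2t\gamma+N\gamma a_{t-1}\right),
\]
that is,
\begin{equation}\label{rec}
a_t^2\le\frac K5\left(\frac{2t}N+a_{t-1}\right).
\end{equation}

Work backward from the target by setting $\eta_{T-1}=1$ and $\eta_{t-1}=\eta_t^2/K$. Then $\eta_0=K^{-\nu}$, so $1/N\le2\eta_0$. Since $K\ge2$, we have $\eta_{t-1}\le\eta_t/2$, and hence $t\eta_0\le2^{t-1}\eta_0\le\eta_{t-1}$. Now $a_0=0\le\eta_0$, and if $a_{t-1}\le\eta_{t-1}$, then
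\[
a_t^2\stackrel{\eqref{rec}}{\le}\frac K5\left(4\eta_{t-1}+\eta_{t-1}\right)=\eta_t^2.
\]
By induction, $a_{T-1}\le\eta_{T-1}=1$.
\end{proof}

When $\gamma=\eps$, the ratios $\eta_0/\eta_{t-1}$ equal the weights $\theta_t$ of \cite{bglm}. Here they arise from solving \eqref{rec} and play no part in deriving it. It remains to count the halvings.

\begin{proof}[\textbf{\upshape Proof of Theorem~\ref{thm:main}}]
For $1\le t\le T-1$, \eqref{forward} gives
\[
e_{t-1}^1=\sum_{i=t+1}^TF_i(x_i^1,x_{i-1}^1)-\Gamma_t^1(x_t^1)\le\sum_{i=2}^TU_i-L_t\le\overline r.
\]
Thus $g^1\le\overline r$, which settles the case $\eps\ge\overline r$.

Let $\eps\le2\overline r$, and let $J$ be the least nonnegative integer with $\overline r\le2^J\eps$, so that $J\le\log_2(2\overline r/\eps)$. Apply Lemma~\ref{lem:halve} successively with $\gamma=2^i\eps$ for $i=J-1,\ldots,0$. We reach $g^k\le\eps$ at an index
\[
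k\le1+\sum_{i=0}^{J-1}\left\lceil\frac{K_i^\nu}2\right\rceil,\qquad K_i:=\max\left(2,\frac{\overline Q}{2^i\eps}\right).
\]

a) Each summand is at most $1+K_0^\nu/2\le\frac23(1+K_0^\nu)$, because $K_0^\nu\ge2$. Moreover, $\frac23J\le J\log2\le\log(2\overline r/\eps)$. This gives \eqref{bound1}.

b) The $i$-th summand equals $2^{\nu-1}$ if $K_i=2$, and is at most $2^{-i-1}(\overline Q/\eps)^\nu+1$ otherwise. The sum is therefore at most $(\overline Q/\eps)^\nu+2^{\nu-1}J$. This gives \eqref{bound2}.
\end{proof}

\section{Conclusion}

The dimension-free complexity of FDDP follows from two observations. The gap is small when the trial points move little. By strong convexity, a stage can move much only if the starting gap is large or the preceding stage moves much. Averaging over a block of iterations turns these observations into the recursion \eqref{rec}, which yields the bound of \cite{bglm} with its constants and removes the logarithm from its leading term. The argument does not decide whether the exponent $2^{T-1}-1$ is necessary.

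\end{document}
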